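# THE EASIEST DENSITY FOR THE KERNEL ESTIMATE, IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devroye and Wand asked which density gives the optimally tuned kernel estimate its smallest asymptotic expected $L_1$ error. We answer this question in every dimension $d$, for nonrandom bandwidths and for nonnegative, bounded, radial kernels of compact support. Among all densities there is exactly one minimizer, up to affine maps. It is radial and compactly supported, and it is characterized by an explicit fourth-order free boundary problem. At distance $\delta$ from the edge of its support it is of order $\delta^4\log(1/\delta)$. It is bounded when $d\le2$, but has a pole of order $|x|^{2-d}$ for every $d\ge3$.

**Mathematics Subject Classifications:** Primary: 62G07. Secondary: 62G20, 49K15, 35R35.

## 1. Introduction.

Draw an i.i.d. sample $X_1,\ldots,X_n$ from a density $f$ on $\mathbb R^d$. Given an invertible nonrandom matrix $H$, the kernel estimate and its error are

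$$f_{nH}(x)=\frac1n\sum_{i=1}^nK_H(x-X_i),\qquad J_{nH}=\int|f_{nH}-f|,$$

where $K_H(x)=K(H^{-1}x)/|\det H|$. Throughout, $K$ is a bounded radial density of compact support. We look for the $f$ that makes $\inf_H\mathbf EJ_{nH}$ asymptotically smallest. Such a density determines the sharp distribution-free lower bound for the method, and it is the natural target when data are transformed before smoothing.

Distribution-free lower bounds on the line go back to Devroye and Penrod (1984) and Devroye and Györfi (1985). They use a surrogate for the risk, which is minimized by the isosceles triangle. Holmström and Klemelä (1992) gave upper and lower bounds in several dimensions. Hall and Wand (1988) expressed the limit of the normalized risk, for smooth $f$, through a functional $Q(f)$. Devroye and Wand (1993) extended $Q$ to all densities on the line and posed the problem of minimizing it; see also Wand and Devroye (1993). They showed that the triangle is not optimal and that $Q\ge1.708$, and their numerical search over parametric families reached $1.9231$. They did not determine the minimizer. In the $L_2$ analogue, with a scale constraint, the criterion is quadratic, and Terrell (1990) found a beta density. By contrast, $Q$ couples a convex function of $f''$ with a concave function of $f$.

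We solve the $L_1$ problem in all dimensions, with no smoothness, symmetry or tail condition on the competing densities. In one and two dimensions the answer is a bell. From dimension three on, the easiest density to estimate is unbounded.

## 2. Main results.

Let $N$ be standard normal, with density $\varphi$ and distribution function $\Phi$, and put

$$\psi(t)=\mathbf E|N+t|=2\varphi(t)+(2\Phi(t)-1)t .$$

Write $\|\cdot\|$ for the total variation of a Schwartz distribution. It is infinite unless the distribution is a finite measure. Define

$$Q(f)=\inf_{u>0}u^{-d/(d+4)}\,\mathbf E\big\|N\sqrt f+u\Delta f\big\|,\qquad Q_d=\inf_fQ(f).\tag{1}$$

For $d=1$ this agrees with the mollified definition of Devroye and Wand, because total variation is lower semicontinuous and is not increased by mollification. Note that

$$\max\Big(\psi(0)\int\sqrt f,\ u\|\Delta f\|\Big)\le\mathbf E\big\|N\sqrt f+u\Delta f\big\|\le\psi(0)\int\sqrt f+u\|\Delta f\| .\tag{2}$$

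Since $\Delta f\ne0$, the infimum over $u$ is attained whenever it is finite. Radial functions are written as functions of $r=|x|$.

**Theorem 1.** *For every $d\ge1$ there is a radial, compactly supported density $f_d$ such that $Q(f)=Q_d$ if and only if $f$ is obtained from $f_d$ by a translation and a dilation.*

**Theorem 2.** *Consider the following problem. Find $R,\lambda>0$ and a radial density $f$, zero for $r\ge R$ and smooth with $f'<0$ on $(0,R)$, such that $t=\Delta f/\sqrt f$ is nondecreasing and $p=\Phi(t)$ satisfies*

$$2\Delta p+\frac{\varphi(t)}{\sqrt f}=\lambda\quad(0<r<R),\tag{3}$$

$$f,\ f',\ p'\to0\quad(r\uparrow R),\tag{4}$$

$$r^{d-1}f'=O(1),\qquad r^{d-1}p'\to0,\qquad r^{d-1}pf'\to0\quad(r\downarrow0).\tag{5}$$

*This problem has exactly one solution. Its density may be taken as $f_d$, and $Q_d=\lambda(d+4)/(d+2)$.*

**Theorem 3.** *The solution $f_d$ of Theorem 2 has the following properties.*

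*(i) If $d\le2$, it is bounded, and smooth on $|x|<R$. If $d\ge3$, then $f_d(r)\sim c_dr^{2-d}$ as $r\downarrow0$, with $c_d>0$.*

*(ii) As $r\uparrow R$,*

$$f_d(r)\sim\frac1{36}(R-r)^4\log\frac1{R-r}.$$

*(iii) On $(0,R)$, $\Delta f_d$ changes sign exactly once, and $\Delta(f_d^{1/4})\le0$. In particular, $f_1$ is log-concave and has exactly two inflection points inside its support.*

To return to the estimate, put $\alpha=(\int K^2)^{1/2}$, $\beta=\int x_1^2K$ and $A_d(K)=\alpha^{4/(d+4)}(\beta/2)^{d/(d+4)}$.

**Theorem 4.** *Let $K$ be a bounded radial density of compact support. For every density $f$ on $\mathbb R^d$,*

$$\liminf_{n\to\infty}n^{2/(d+4)}\inf_H\mathbf EJ_{nH}\ge A_d(K)\,Q_d .$$

*Equality holds if and only if $f$ is an affine image of $f_d$, and in that case the limit exists.*

**Theorem 5.** *As $d\to\infty$, $Q_d\to8\pi e$, whereas the standard normal density has $Q\sim16\sqrt{\pi d}$.*

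**Remark 1. Why a pole is affordable.** The function $|x|^{2-d}$ is harmonic. A radial kernel of width $h$ therefore reproduces it exactly outside a ball of radius $O(h)$, and that ball carries mass $O(h^2)$, the usual order of the bias. Theorem 3 says that such a pole is in fact necessary for optimality when $d\ge3$. □

**Remark 2. The constant.** The logarithm in Theorem 3 rules out the beta, cosine and spline families. We characterize $Q_d$ by (3)–(5), but give neither a closed form nor certified decimals. □

The proof reduces the problem to one about concave curves. We then show that *every* critical curve is a strict local minimizer, so that the mountain pass principle leaves room for only one. Several tools are classical: the level set argument of Talenti (1976), fixed points of monotone sublinear maps (Krasnosel'skii, 1964), comparison by monotone transport (as in McCann, 1997), and the minimax over connected sets (Courant, 1950).

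## 3. From densities to concave curves.

Put $\theta=(d+2)/(d+4)$ and $\rho=(2d-2)/(3d)<2/3$. Let $\kappa$ be the volume of the unit ball, so that a ball of volume $s$ has surface area $\sigma(s)=d\kappa^{1/d}s^{1-1/d}$. The letters $c,C$ denote positive constants.

For integrable $g\ge0$ let $\mathcal E(g)=\mathbf E\|N\sqrt g+\Delta g\|$. A change of variable shows that $Q(f)$ is the minimum of $\mathcal E$ over the dilations $c^{-d}f(\cdot/c)$. The map $g\mapsto\ell^4g(\cdot/\ell)$, which we call *rescaling*, multiplies $\mathcal E(g)$ and $\int\sqrt g$ by $\ell^{d+2}$, and $\int g$ by $\ell^{d+4}$. Hence

$$Q_d=\inf\Big\{\mathcal E(g)\Big/\Big(\int g\Big)^\theta:\ g\ge0\text{ integrable},\ \int\sqrt g=1\Big\}.\tag{6}$$

We describe a radial $g$ by its *flux* $F=-d\kappa r^{d-1}g'(r)$, viewed as a function of $v=\int_{|x|<r}\sqrt g$. To recover $k=\sqrt g$ from $F$, let $\mathcal H$ be the set of positive, nonincreasing, integrable functions on $(0,1)$. For $k\in\mathcal H$ put

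$$s_k(v)=\int_0^v\frac1k,\qquad T_Fk(v)=\Big(\frac32\int_v^1\frac{F(w)}{\sigma(s_k(w))^2}\,\mathrm dw\Big)^{1/3}.$$

The map $T$ is increasing in $F$ and in $k$, and $T_{cF}(Ck)=c^{1/3}C^\rho T_Fk$.

**Lemma 1.** *Let $F$ be measurable, with $c_0v(1-v)\le F(v)\le C_0$. There is a unique $k_F\in\mathcal H$ with $T_Fk_F=k_F$ and $\int1/k_F<\infty$. For $k\in\mathcal H$, if $k\le T_Fk$ then $k\le k_F$, while if $k\ge T_Fk$ and $\int1/k<\infty$ then $k\ge k_F$. Moreover,*

$$c(1-v)^{2/3}\le k_F(v)\le Cv^{-\gamma},\tag{7}$$

*where $\gamma<1$, $c$ and $C$ depend only on $d,c_0,C_0$.*

**Proof.** Choose $\gamma\in(0,1)$ with $3\rho(1+\gamma)<3\gamma+1$. Direct integration shows that $T_F$ maps $v^{-\gamma}$ below a multiple of itself, and $(1-v)^{2/3}$ above a multiple of itself. Since $\rho<1$, the two sides of (7) are a subsolution and a supersolution for small $c$ and large $C$. Iteration from the lower one increases to a fixed point satisfying (7).

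It remains to show that $k_1\le T_Fk_1$, $k_2\ge T_Fk_2$ and $\int1/k_2<\infty$ imply $k_1\le k_2$. For $v\ge1/2$ we have $k_1^3\le C\int_v^1F\le C'k_2^3$. Also $k_1(v)\le v^{-1}\int k_1$. Thus $k_1\le Cv^{-\delta}k_2$ with $\delta=1$.

Given such a bound with $0\le\delta\le1$, integrate over $(w/2,w)$ to get $s_{k_1}(w)\ge w^\delta s_{k_2}(w)/(4C)$. Applying $T_F$ gives $k_1\le(4C)^\rho v^{-\rho\delta}k_2$. By iteration, $C_*=\sup k_1/k_2$ is finite. One more application gives $C_*\le C_*^\rho$, so $C_*\le1$. □

Put $M(F)=\int k_F$. By Lemma 1, $k_F$ and $M(F)$ are increasing in $F$ and homogeneous of degree $d/(d+2)$. For absolutely continuous $F$ put

$$E(F)=\int_0^1\psi(F')+F(0)+F(1),\qquad q(F)=\frac{E(F)}{M(F)^\theta}.$$

Let $\mathcal K$ be the set of continuous concave $F\ge0$ on $[0,1]$ other than $0$, with the Hausdorff distance between the regions $\{(v,y):0\le y\le F(v)\}$.

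For $F\in\mathcal K$, define $g_F(x)=k_F(v)^2$ when $\kappa|x|^d=s_{k_F}(v)$, and $g_F=0$ outside the ball of volume $s_{k_F}(1)$. Then $\int\sqrt{g_F}=1$ and $\int g_F=M(F)$. The equation $k_F=T_Fk_F$ says that $g_F$ vanishes at the edge of this ball and has flux $F(v)$. Thus $\Delta g_F$ consists of the density $-F'(v)\sqrt{g_F}$, a mass $-F(0)$ at the origin, and a mass $F(1)$ on the boundary sphere. In particular, $\mathcal E(g_F)=E(F)$.

**Lemma 2.** *The functions $E$ and $M$ are continuous on $\mathcal K$, and the sets $\{q\le C\}$ are compact. If $F_j\to F$, then $k_{F_j}\to k_F$ locally uniformly on $(0,1)$.*

**Proof.** Computing the total variation of the concave function $F(v)+Nv$ gives $E(F)=2\mathbf E\max_v(F(v)+Nv)$, which is continuous.

We have $v(1-v)\max F\le F\le\max F$, so (7) holds uniformly along a convergent sequence. By Helly's theorem and dominated convergence, every subsequence of $k_{F_j}$ has a further subsequence tending to a fixed point of $T_F$, which must be $k_F$. The convergence is locally uniform by monotonicity, and $M(F_j)\to M(F)$ by (7).

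Finally, $q(F)$ lies between constant multiples of $(1+\max F)(\max F)^{-d/(d+4)}$. Compactness follows from Blaschke's selection theorem. □

**Lemma 3.** *Let $g\ge0$ be integrable, with $\int\sqrt g=1$ and $\|\Delta g\|<\infty$. There is $F\in\mathcal K$ with*

$$E(F)=\mathcal E(g),\qquad 2\max F=\|\Delta g\|,\qquad \int g\le M(F).$$

*If $\int g=M(F)$, then $g$ is a translate of $g_F$.*

**Proof.** Write $\Delta g=\xi\sqrt g\,\mathrm dx+\mu_+-\mu_-$, where $\mu_+-\mu_-$ is the Jordan decomposition of the part singular with respect to $\sqrt g\,\mathrm dx$. Let $t$ be the quantile function of $\xi$ under the probability $\sqrt g\,\mathrm dx$, and set $F(v)=\|\mu_-\|-\int_0^vt$. Since $\Delta g$ has total mass zero, $F(1)=\|\mu_+\|$. So $F\in\mathcal K$ and the two equalities hold. By the Neyman–Pearson lemma,

$$-\int\chi\,\mathrm d(\Delta g)\le F\Big(\int\chi\sqrt g\Big)\quad\text{for Borel }0\le\chi\le1 .$$

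For $y,\delta>0$ let $\zeta(z)=\min((z-y)_+,\delta)/\delta$. Let $j_\epsilon$ be a smooth symmetric mollifier, put $g_\epsilon=g*j_\epsilon$, and take $\chi=\zeta(g_\epsilon)*j_\epsilon$. The left side above equals $\delta\int|\nabla\zeta(g_\epsilon)|^2$. Letting $\epsilon\to0$ shows that $\zeta(g)\in W^{1,2}$ and

$$\delta\int|\nabla\zeta(g)|^2\le F\Big(\int\zeta(g)\sqrt g\Big).\tag{8}$$

Let $V(y)$ be the volume of $\{g>y\}$, and let $v(y)=\int_{g>y}\sqrt g$. The coarea formula and the isoperimetric and Cauchy–Schwarz inequalities give

$$\sigma(V(y+\delta))^2\le\Big(\int|\nabla\zeta(g)|\Big)^2\le\big(V(y)-V(y+\delta)\big)\int|\nabla\zeta(g)|^2 .$$

Let $\delta\to0$ and use $v'(y)=\sqrt y\,V'(y)$. For almost all $y$ we obtain

$$\sqrt y\,\sigma(V(y))^2\le-v'(y)F(v(y)).$$

Let $k\in\mathcal H$ be the decreasing rearrangement of $\sqrt g$ under $\sqrt g\,\mathrm dx$. Then $\int k=\int g$ and $s_k(v(y))=V(y)$. Divide the last inequality by $\sigma(V(y))^2$ and integrate over $0<y<k(w)^2$, where $v(y)\ge w$. The derivative of an increasing function integrates to at most its increment, so $k(w)\le T_Fk(w)$. Lemma 1 gives $k\le k_F$, and hence $\int g\le M(F)$.

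If equality holds, then $k=k_F$, so $g_F$ is the symmetric decreasing rearrangement of $g$. Summing (8) over fine partitions of $[y_1,y_2]\subset(0,\sup g_F)$ gives

$$\int\big|\nabla\min((g-y_1)_+,y_2-y_1)\big|^2\le\int_{y_1}^{y_2}F(v(y))\,\mathrm dy .$$

The right side is the Dirichlet integral of the same truncation of $g_F$. We now use the theorem of Brothers and Ziemer (1988). Symmetric decreasing rearrangement does not increase the Dirichlet integral of a nonnegative $W^{1,2}$ function. If it preserves this integral, and the rearrangement has nonzero gradient almost everywhere that it lies strictly between $0$ and its supremum, then the function is a translate of its rearrangement. This applies to all our truncations. Nested truncations have the same center, so $g$ is a translate of $g_F$. □

It follows from (6) and Lemmas 2 and 3 that $Q_d=\min_{\mathcal K}q>0$.

## 4. The differential equation.

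Fix $F\in\mathcal K$, and write $k=k_F$, $s=s_k$, $t=-F'$ and $p=\Phi(t)$. Define two averaging operators on bounded functions by

$$\mathsf A\eta(v)=k(v)^{-3}\int_v^1\eta\ \mathrm d(-k^3),\qquad\mathsf B\eta(v)=s(v)^{-1}\int_0^v\eta\ \mathrm ds .$$

They act on measures from the right. Since $\rho<1$, a unique finite measure $\nu$ on $(0,1)$ satisfies

$$\nu=k\,\mathrm dv+\rho\,\nu\mathsf A\mathsf B,\tag{9}$$

and it is positive. Put $U(v)=\int_0^vk^{-3}\mathrm d\nu$, so that $\nu\mathsf A=U\,\mathrm d(-k^3)$.

**Lemma 4.** *Uniformly for $F$ in compact subsets of $\mathcal K$ and $\|\eta\|_{C^1[0,1]}\le1$,*

$$E(Fe^\eta)=E(F)+E_F'(\eta)+O(\|\eta\|_{C^1}^2),\qquad M(Fe^\eta)=M(F)+M_F'(\eta)+O(\|\eta\|_{C^1}^2),$$

*where*

$$E'_F(\eta)=2\int_{(0,1)}\eta F\,\mathrm dp+2p(0+)(\eta F)(0)+2(1-p(1-))(\eta F)(1),$$

$$M_F'(\eta)=\frac13\int\eta\,U\,\mathrm d(-k^3).$$

*For fixed $\eta$, both derivatives are continuous in $F$.*

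**Proof.** For $E$, use Taylor's formula and integrate by parts. The remainder is uniform because $\psi'(z)$ and $(1+z^2)\psi''(z)$ are bounded and $\int|F'|\le2\max F$. We can write $E_F'(\eta)=2\mathbf E(\eta F)(v_N)$, where $v_N$ is the almost surely unique maximizer of $F(v)+Nv$. A unique support point $(v_N,F(v_N))$ varies continuously under Hausdorff convergence, so $E'_F(\eta)$ is continuous.

For $M$, write $k_{Fe^\eta}=ke^\zeta$. Monotonicity and homogeneity give $\sup|\zeta|\le\sup|\eta|$. The fixed point equation reads

$$e^{3\zeta}=\mathsf A\big[e^\eta(\mathsf Be^{-\zeta})^{-3\rho}\big].$$

Hence $\zeta=\frac13\mathsf A\eta+\rho\mathsf{AB}\zeta+O(\sup|\eta|^2)$. Integrating against $\nu$ and using (9) gives the expansion. Finally, $M(Fe^\eta)$ is continuous in $F$ by the proof of Lemma 2. So $M'_F(\eta)$ is a locally uniform limit of continuous difference quotients. □

Call $F$ *critical* if $E_F'=\lambda M_F'$ with $\lambda=\theta E(F)/M(F)$. This means that the first variation of $q$ vanishes. Replacing $Fe^\eta$ by its least concave majorant does not increase $E$, by Jensen's inequality, and does not decrease $M$. So every minimizer of $q$ on $\mathcal K$ is critical.

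From here through Lemma 9, $F$ is any critical curve, $g=g_F$, and $R$ is the radius of the support of $g$. We regard $t=\Delta g/\sqrt g$ and $p$ as functions of $r$, and primes denote derivatives in $r$. Set

$$a=\frac{\varphi(t)}{\sqrt g},\qquad b=\frac{2p'}r,\qquad\omega=\frac{r|g'|}g,\qquad S(r)=\int_r^Rb|g'| .$$

**Lemma 5.** *The functions $g$ and $p$ are smooth on $(0,R)$, and*

$$p(0)F(0)=0=(1-p(R))F(1),\tag{10}$$

$$rb'+d\,b+a=\lambda,\tag{11}$$

$$2(d-1)S/g=\lambda-2a+b\omega.\tag{12}$$

*Also $0<b<\lambda/d$. As $r\downarrow0$, $a$ has a finite limit $a_0\ge0$, $b\to(\lambda-a_0)/d$ and $rb'\to0$. As $r\uparrow R$, $b\to0$ and $\omega\to\infty$.*

**Proof.** Compare the measures that represent $E_F'$ and $\lambda M_F'$. This gives (10), shows that $p$ is continuously differentiable, and yields

$$\lambda U=2d\,s\,b/k.\tag{13}$$

In particular $b>0$. Equation (9) now reads

$$k^3\,\mathrm dU=\big(g+2(d-1)S/\lambda\big)\,\mathrm ds.\tag{14}$$

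So $b$ is continuously differentiable. Put $\hat a=\lambda-2\Delta p=\lambda-d\,b-rb'$. Substituting (13) in (14) gives (12) with $\hat a$ in place of $a$. It follows that $\hat a$ is continuously differentiable too. Using $\Delta g=t\sqrt g$ and $(\varphi(t))'=-tp'$, one computes

$$\big[(\lambda-2\hat a+b\omega)g-2(d-1)S\big]'=-2\sqrt g\,\big(\hat a\sqrt g-\varphi(t)\big)'.\tag{15}$$

Thus $\hat a\sqrt g-\varphi(t)$ is constant.

To identify the constant, note that $r^dbg$ is a multiple of $k(v)^3U(v)=\int_0^v(k(v)/k(w))^3\,\nu(\mathrm dw)$. It therefore tends to zero at both ends. We have

$$2\int F\,\mathrm dp=\frac{d\lambda M}{d+2},\qquad\int\hat ag\,\mathrm dx=\lambda M-2\int F\,\mathrm dp,\qquad E=2\int\varphi(t)\,\mathrm dv+2\int F\,\mathrm dp.\tag{16}$$

The first identity comes from $\eta\equiv1$, (10) and the homogeneity of $M$. The other two are integrations by parts. Since $E=\lambda M(d+4)/(d+2)$, both $\int\hat a\sqrt g\,\mathrm dv$ and $\int\varphi(t)\,\mathrm dv$ equal $2\lambda M/(d+2)$. Hence $\hat a=a$. This proves (11) and (12), and smoothness follows from the differential equations.

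Since $r^db\to0$ at the origin, (11) gives

$$b=r^{-d}\int_0^r(\lambda-a(z))z^{d-1}\mathrm dz<\lambda/d .$$

The limit $a_0$ exists because $t$ and $g$ are monotone. The other assertions at the origin follow.

As $b>0$ and $(r^db)'$ is bounded above, $b$ has a limit at $R$. By (11) and (12),

$$G:=2rb'+b\omega=\lambda+2(d-1)S/g-2d\,b.\tag{17}$$

This is bounded, since $S\le\lambda g/d$. So $\int^Rb\omega/r<\infty$, whereas $\int^R\omega/r=\infty$. Thus $b\to0$.

Finally, concavity gives $F(w)\le2F(v)$ for $1/2\le v\le w$. Near $R$ we therefore have $g\le2(R-r)|g'|$, and so $\omega\to\infty$. □

## 5. The shape of a solution.

The next inequality is the source of both the pole and the uniqueness.

**Lemma 6.** *On $(0,R)$ we have $G\ge0$ and $Y:=3S-2bg>0$.*

**Proof.** The function $r^dgG$ tends to zero at both ends. Differentiating its second expression in (17), and then using the first, gives

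$$(r^dgG)'=r^d|g'|\big((d+2)b-\lambda\big).$$

Suppose that $G<0$ on some maximal interval. There $b$ decreases, so this derivative changes sign at most once, from positive to negative. Since $r^dgG$ vanishes at both ends of the interval, it is nonnegative inside, a contradiction.

Thus $(b/\sqrt g)'=G/(2r\sqrt g)\ge0$. The inequality is strict near $R$, where $G\to\lambda$. Therefore

$$S(r)>\frac{b(r)}{\sqrt{g(r)}}\int_r^R\sqrt g\,|g'|=\frac23b(r)g(r).\quad\square$$

**Lemma 7 (the center).** *If $d\le2$, then $g$ is smooth at the origin. If $d\ge3$, then $F(0)>0$, so that $g\sim cr^{2-d}$, $\omega\to d-2$ and $b\to\lambda/d$ as $r\downarrow0$.*

**Proof.** We first show that $F(0)=0$ makes $g$ bounded. Near the origin $p\ge cr^2$: either $p(0)>0$, or $a_0=0$ and $b\to\lambda/d$. Also $v\le(M\kappa r^d)^{1/2}$. Hence $|t|=O(\sqrt{\log(1/v)})$ and $F(v)=O(v\sqrt{\log(1/v)})$. So $\int F(v)v^{-2+2/d}\,\mathrm dv<\infty$, and large constants are supersolutions in Lemma 1. Thus $g$ is bounded. It follows that $g'=O(r\sqrt{\log(1/r)})$ and $\omega\to0$.

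Let $d\le2$. By (12),

$$2\varphi(t)\sqrt g\ge\lambda g-2(d-1)S=\int_r^R\big(\lambda-2(d-1)b\big)|g'| .$$

The integrand is positive because $b<\lambda/d$. So the left side stays away from zero as $r\downarrow0$. If $p(0)=0$, then $\varphi(t)=O(\sqrt p)=O(r)$, while bounded flux gives $g=O(\log(1/r))$. This is impossible. Hence $p(0)>0$, and $F(0)=0$ by (10). The equations for $\Delta g$ and $\Delta p$ now hold across the origin with bounded right sides, and elliptic regularity gives smoothness.

Let $d\ge3$, and suppose that $F(0)=0$. The function $\xi=|g'|/r$ equals $1/d$ times the average of $-t\sqrt g$ over the ball of radius $r$, and $r\xi'=-t\sqrt g-d\,\xi$. Where $t<0$, the function $-t\sqrt g$ is decreasing, so $\xi'\le0$. Where $t\ge0$, we have $\xi'<0$. The latter case does occur, since otherwise $F(1)>0$ and $p(R)\le1/2$, against (10).

Now $rY'=-gG$, and $r^2Y\xi$ vanishes at both ends. By Lemma 6,

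$$0<-\int_0^Rr^2Y\xi'=\int_0^R|g'|\,(2Y-gG).$$

By (17),

$$2Y-gG=\tfrac25(d+2)(S+bg)-\lambda g-\tfrac45(d-3)Y .$$

Drop the last term, which is nonpositive, and use $(gS)'=g'(S+bg)$. This gives

$$\lambda g(0)<\tfrac45(d+2)S(0).$$

On the other hand, (12) at the origin gives $2(d-1)S(0)\le\lambda g(0)$. Together these force $d<3$, a contradiction. So $F(0)>0$. Integrating the flux gives the stated behavior of $g$ and $\omega$, and $a_0=0$ because $g\to\infty$. □

**Lemma 8 (the edge).** *We have $F(1)=0$, and $g$ has properties (ii) and (iii) of Theorem 3.*

**Proof.** The function $t$ is strictly increasing. We have just seen that $t\le0$ throughout contradicts (10). So does $t\ge0$ throughout, which would give $F(0)>0$ and $p(0)\ge1/2$. Hence $t$ changes sign exactly once.

Where $t>0$, use the time $\tau=\log(1/g)$, which runs to infinity, and denote its derivative by a dot. Put $\mu=g\Delta g/g'^2$ and $j=b\omega/(2a)$. Both are positive, and differentiation gives

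$$t\dot t=\mu j,\qquad\frac{\dot a}a=\frac12-\mu j,\qquad\frac{\dot F}F=-\mu,\qquad\frac{\dot\mu}\mu=2\mu-\frac32+\frac{\mu j}{t^2}+\frac{2(d-1)}\omega.\tag{18}$$

If $\mu$ ever exceeded $3/4$, it would blow up in finite time. So $\mu\le3/4$, which says that $\Delta(g^{1/4})\le0$. Where $t\le0$ this inequality is trivial.

Since $S=o(g)$ at the edge, (12) gives $j=1-(\lambda+o(1))/(2a)$. Thus eventually $j<1$ and $1/a$ is bounded. If $\liminf\mu=0$, the last equation in (18) makes $\mu$ decay exponentially. Then $t$ is bounded and $F(1)>0$, against (10). So $\liminf\mu>0$, and $F(1)=0$.

If $t$ were bounded, we would have $a\to\infty$, $j\to1$ and $\liminf t\dot t>0$, which is absurd. So $t\to\infty$ and $\dot\mu/\mu=2\mu-3/2+o(1)$. Since $\mu$ does not decay to zero, this forces $\mu\to3/4$. Next,

$$\dot a/a=-1/4+3\lambda/(8a)+o(1).$$

Hence $a\to3\lambda/2$, $j\to2/3$ and $t^2\sim\tau$.

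The relation $\mu\to3/4$ now reads $g'^2\sim\frac43g^{3/2}\tau^{1/2}$, so $((g/\tau)^{1/4})'\to-1/\sqrt{12}$. Therefore $g/\tau\sim(R-r)^4/144$ and $\tau\sim4\log(1/(R-r))$. □

## 6. There is only one solution.

**Lemma 9.** *Every critical curve is a strict local minimizer of $q$ on $\mathcal K$.*

**Proof.** Take another curve in $\mathcal K$, close to $F$, and rescale its radial function to a function $\tilde g$ with $\int\tilde g=\int g$. Then $\tilde g\neq g$, and we must show that $\mathcal E(\tilde g)>\mathcal E(g)$.

*Part 1. Matching the masses.* Let $u(r)=\int_{|x|<r}g$ and $m=u'=d\kappa r^{d-1}g$. Define $\tilde r(r)$ by $\int_{|x|<\tilde r}\tilde g=u(r)$, and put

$$y=r/\tilde r,\qquad z=1/\tilde r' .$$

Then $\tilde g(\tilde r)=gy^{d-1}z$, and the flux of $\tilde g$ at $\tilde r$ is

$$\tilde F=(d-1)myz/r-z(mz)' .$$

Apply the tangent inequality $\psi(\tilde t)\ge2\varphi(t)+(2p-1)\tilde t$ to $\tilde t=\Delta\tilde g/\sqrt{\tilde g}$, and integrate by parts. The singular parts of $\Delta\tilde g$ dominate the boundary terms, because $|2p-1|\le1$. We get

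$$\mathcal E(\tilde g)\ge\int_0^R2a(y^{d-1}z)^{-1/2}m\,\mathrm dr+\int_0^R2\tilde Fp'\,\mathrm dr.\tag{19}$$

*Part 2. An identity.* Define

$$P=(d-1)(2S/g-b),\qquad 2W=rb'+b(\omega-d+2).$$

By (11) and (12),

$$P=rb'+b+b\omega-a,\qquad (d-1)b=P+a-2W,\qquad(rPm)'=m\big(P-(d-1)(a-b)\big).$$

Using $rm'=(d-1-\omega)m$ and $ry'=y(1-y/z)$, we find

$$2\tilde Fp'+\big(\tfrac12rbmz^2\big)'=m\big[(d-1)byz+Wz^2\big],$$

$$\big(\tfrac12rPmy^2\big)'=m\Big[\tfrac32Py^2-P\frac{y^3}z-\frac{d-1}2(a-b)y^2\Big].$$

Subtract, and eliminate $(d-1)b$. With $Z=\frac12rm(bz^2-Py^2)$, the result is

$$2\tilde Fp'+Z'=m\Big[a\Big(yz+\frac{d-2}2y^2\Big)+\Big(W+P\frac yz\Big)(z-y)^2\Big].\tag{20}$$

We check the boundary terms, recalling that $b$ and $P$ are bounded. Near its edge $\tilde g$ is Lipschitz, so

$$\tilde g(\tilde r)^2\le C\int_{|x|>\tilde r}\tilde g=C\int_{|x|>r}g\le C'(R-r)g(r).$$

Hence $mz^2\to0$ and $Z\to0$ at $R$.

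At the origin we claim that $rmPy^2\to0$, so that $\liminf Z\ge0$. For $d=1$, $P=0$. For $d\ge2$, bounded flux gives $cr^d\le u\le C\tilde r^2\log(1/\tilde r)$. Also $rm\le d\,u$, because $g$ is decreasing. Thus $rmy^2=O(r^2\log(1/r))$, which proves the claim.

Once the last term of (20) is known to be nonnegative, (19) and (20) yield

$$\mathcal E(\tilde g)\ge\int_0^R\Big\{a\Big[\frac2{\sqrt{y^{d-1}z}}+yz+\frac{d-2}2y^2\Big]+\Big(W+P\frac yz\Big)(z-y)^2\Big\}m\,\mathrm dr.\tag{21}$$

For comparison, (16) gives $\mathcal E(g)=\frac{d+4}2\int_0^Ram\,\mathrm dr$.

*Part 3. Positivity.* If $d=1$, then $P=0$ and $W=a/2$. The expression in braces is $a(2z^{-1/2}+z^2/2)\ge5a/2$, with equality only at $z=1$. This settles the case $d=1$.

Let $d\ge2$. By the weighted arithmetic–geometric mean inequality, the square bracket in (21) is at least $(d+4)/2$. We claim that, for all curves close enough to $F$,

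$$W+Py/z>0\quad\text{on }(0,R).\tag{22}$$

Lemma 6 gives

$$P>\frac{(d-1)b}3,\qquad W+P=\frac{(d-1)Y}g+\frac a2>0,\qquad 4W=G+b(\omega-2d+4)\ge b(\omega-2d+4).$$

The last relation proves (22) everywhere when $d=2$. For $d\ge3$ it proves (22) on a fixed interval $(r_2,R)$, because $\omega\to\infty$.

For $d\ge3$, Lemmas 5 and 7 show that $W\to0$ and $\liminf P>0$ at the origin. Since $\tilde g$ is decreasing, $z/y\le d\,u/(rm)$. This bound does not involve $\tilde g$, and it tends to $d/2$ by Lemma 7. So (22) holds on a fixed interval $(0,r_1)$.

On $[r_1,r_2]$, Lemma 2 and (7) show that $y,z\to1$ uniformly as the curve approaches $F$. There (22) follows from $W+P>0$.

Thus $\mathcal E(\tilde g)\ge\mathcal E(g)$. Equality would require $z=y$ by (22), and then $y=1$ by the equality case of the mean inequality. That would mean $\tilde g=g$. □

**Lemma 10.** *There is exactly one critical curve.*

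**Proof.** A minimizer of $q$ is critical. Suppose that $F_0\ne F_1$ are both critical. Let $c$ be the infimum of $\max_\Gamma q$ over compact connected sets $\Gamma\subset\mathcal K$ containing both curves. The segment joining them is one such set. The components of $F_0$ in $\{q\le c+1/i\}$ are nested compact connected sets containing $F_1$. Their intersection $\Gamma$ is compact and connected, and attains the infimum.

No point of $\Gamma$ with $q=c$ is critical. Indeed, by Lemma 9 such a point would be isolated in $\Gamma$.

Let $\Lambda_F=E_F'/E(F)-\theta M_F'/M(F)$, and let $(\eta_i)_{i\ge1}$ be dense in the unit ball of $C^1[0,1]$. Put

$$\eta_F=-\sum_i2^{-i}\Lambda_F(\eta_i)\eta_i,\qquad D(F)=\sum_i2^{-i}\Lambda_F(\eta_i)^2\ge\|\eta_F\|_{C^1}^2 .$$

Let $\Theta(F)$ be the least concave majorant of $Fe^{\epsilon\eta_F}$. The map $\Theta$ is continuous, by Lemma 4 and the continuity of convex hulls, and it fixes $F_0$ and $F_1$. For small fixed $\epsilon>0$, Lemma 4 gives

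$$\log q(\Theta(F))\le\log q(F)-\epsilon D(F)/2\qquad(F\in\Gamma).$$

Since $D$ vanishes only at critical curves, $q<c$ everywhere on the compact connected set $\Theta(\Gamma)$. This contradicts the definition of $c$. □

## 7. Proofs of the theorems.

Let $F_*$ be the critical curve, and let $f_d$ be the rescaling of $g_{F_*}$ that has integral one.

**Proof of Theorems 1 and 3.** We have $Q(f_d)\le\mathcal E(f_d)=q(F_*)=Q_d$. Conversely, let $Q(f)=Q_d$. Dilate $f$ so that $\mathcal E(f)=Q_d$, and rescale it to $g$ with $\int\sqrt g=1$. The curve $F$ of Lemma 3 then minimizes $q$, and $\int g=M(F)$. By Lemmas 10 and 3, $g$ is a translate of $g_{F_*}$. Theorem 3 follows from Lemmas 7 and 8, since its assertions are invariant under rescaling. □

**Proof of Theorem 2.** Rescaling preserves (3)–(5) and divides $\lambda$ by $\ell^2$. By Lemmas 5 and 8, $f_d$ is a solution, with $\lambda=\theta\mathcal E(f_d)=\theta Q_d$.

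Conversely, rescale any solution to $g$ with $\int\sqrt g=1$. Its flux $F(v)$ is bounded and has derivative $-t$. So $F\in\mathcal K$, and $g=g_F$ by Lemma 1. The boundary conditions give (10). Equation (3) is (11), and together with (5) it gives $0\le b\le\lambda/d$. By (15) and (4), equation (12) holds.

Define $U$ by (13). Then $U(0+)=0$ and (14) holds. So $k^3\mathrm dU$ is a finite measure solving (9), and it must be $\nu$. Hence $E_F'=\lambda M_F'$. The identities (16), now with $\hat a=a$, give $\lambda=\theta E/M$. Thus $F$ is critical, and $F=F_*$. □

**Proof of Theorem 4.** Put $\epsilon_n=n^{-1/(d+4)}$. Suppose that $\epsilon_n^{-2}\mathbf EJ_{nH}\to L<\infty$ along a subsequence, for some $H=H_n$. We pass to further subsequences freely. Write $D=|\det H|$ and $B_n=f*K_H-f$.

By Jensen's inequality, $\int|B_n|=O(\epsilon_n^2)$. The Fourier transforms satisfy $|\hat f|\ge1/2$ near the origin and $1-\hat K(\xi)\ge c\min(|\xi|^2,1)$. Hence $H=O(\epsilon_n)$. We may therefore assume that $f*\chi_H\to f\int\chi$ almost everywhere when $\chi$ is $K$, $K^2$, or the indicator of the support of $K$.

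If $nD$ stayed bounded, then $\liminf\mathbf P\{f_{nH}(x)=0\}>0$ for almost all $x$, and Fatou's lemma would contradict $\mathbf EJ_{nH}\to0$. So $nD\to\infty$.

By the central limit theorem, for almost all $x$ the variable $\sqrt{nD}(f_{nH}(x)-\mathbf Ef_{nH}(x))$ tends in law to $\alpha\sqrt{f(x)}N$, with bounded variance. The $L_1$ Wasserstein distance between their laws therefore tends to zero. This distance is at most $\sqrt{f*(K^2)_H}+\alpha\sqrt f$, which is bounded in $L_2$. So its integral over any open ball $\Omega$ tends to zero, and

$$\mathbf E\int_\Omega|f_{nH}-f|=\mathbf E\int_\Omega\Big|\frac{\alpha N\sqrt f}{\sqrt{nD}}+B_n\Big|+o\Big(\frac1{\sqrt{nD}}\Big).\tag{23}$$

For a large ball the right side is at least $c/\sqrt{nD}$, so $D\ge c\epsilon_n^d$. We may thus assume that $H/\epsilon_n$ tends to an invertible matrix. After a linear transformation of the data, this matrix is the identity. Call the transformed density $\bar f$. Now $\epsilon_n^{-2}B_n\to(\beta/2)\Delta\bar f$ as distributions. By (23), lower semicontinuity of total variation, and Fatou's lemma,

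$$L\ge\mathbf E\big\|\alpha N\sqrt{\bar f}+(\beta/2)\Delta\bar f\big\|\ge A_d(K)Q(\bar f)\ge A_d(K)Q_d .$$

This proves the lower bound. By Theorem 1, equality requires $f$ to be an affine image of $f_d$.

For the converse, affine invariance lets us take $f=f_d$. Let $H=hI$ with $h=(2\alpha/\beta)^{2/(d+4)}\epsilon_n$. Then $\alpha/\sqrt{nD}=\beta h^2/2=A_d(K)\epsilon_n^2$.

Let $\chi\ge0$ be the compactly supported radial function whose flux at $r$ is $(2/\beta)\int_{|x|>r}K$. Then $(\beta/2)\Delta\chi=K-\delta_0$, and testing against $|x|^2$ gives $\int\chi=1$. Hence $B_n=(\beta h^2/2)(\Delta f)*\chi_H$. Moreover,

$$\mathbf E\big\|N\sqrt f+(\Delta f)*\chi_H\big\|\le\mathcal E(f)+\int\big|\sqrt f-\sqrt f*\chi_H\big|=Q_d+o(1).$$

Apply (23) with a ball that contains the supports of $f$ and of all the estimates. This gives $\limsup\epsilon_n^{-2}\mathbf EJ_{nH}\le A_d(K)Q_d$. □

**Proof of Theorem 5.** Let $B(f)=(\int\sqrt f)^{4/(d+4)}\|\Delta f\|^{d/(d+4)}$. By (2),

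$$\psi(0)^{4/(d+4)}B(f)\le Q(f)\le(1+d)d^{-d/(d+4)}B(f),$$

and both factors tend to one. So it suffices to study $B$.

Write $f=g/\int g$ with $\int\sqrt g=1$, and take $F$ from Lemma 3. Then $B(f)=(2\max F)^{d/(d+4)}/(\int g)^\theta$, and $\int g\le M(F)\le M(\max F)$. By homogeneity, $B$ is minimized by constant flux, that is, by the Green function of a ball. For $d=1$ this is the triangle of Devroye and Györfi. For $d\ge3$ it is

$$f=\frac{2(r^{2-d}-1)_+}{(d-2)\kappa}.$$

Here $\|\Delta f\|=4d$, and $\int\sqrt f$ lies between absolute constant multiples of $\sqrt{\kappa/d}$. By Stirling's formula, $\min B\sim4d\kappa^{2/d}\to8\pi e$.

For the standard normal density, $\int\sqrt f=(8\pi)^{d/4}$ and $\|\Delta f\|=\mathbf E\big||X_1|^2-d\big|\sim2\sqrt{d/\pi}$. Hence $B(f)\sim16\sqrt{\pi d}$. □
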